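# THE PRICE OF ONE CONFOUNDER: LIMITS OF INDEPENDENT SUBSPACE INFERENCE FOR SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent procedures for the generalized independent noise (GIN) and transformed independent noise (TIN) conditions use the linear non-Gaussian model to gain power over general independence tests. We determine how much this model can improve the worst-case rate. Suppose that a fixed number $d$ of observed variables have a joint density with Sobolev smoothness $s$ and an exponential envelope. Up to logarithms, the smallest $L^1$ dependence detectable from $n$ observations is $n^{-2s/(4s+\kappa)}$. Without a model, $\kappa=d$. We prove that $\kappa=1$ for $d$ sources and $\kappa=2$ for every fixed larger number of sources. The first rate is attained in polynomial time. For two observed variables, one latent confounder removes the entire improvement in the exponent. For $d\ge3$ an improvement remains, but statistics of bounded order cannot separate the hypotheses in mean below the model-free rate. Under the conjectured hardness of noisy XOR, or of tensor PCA when $s\ge d/4$, no polynomial-time procedure improves the model-free exponent with $d+1$ sources.

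## 1 INTRODUCTION

Linear non-Gaussian models identify causal relations that covariances leave undetermined (Shimizu et al., 2006). When some variables are latent, much of this information lies in the subspace

$$\Omega_{\mathbf Z;\mathbf X}=\{w\in\mathbb R^p:w^\top\mathbf X\perp\!\!\!\perp\mathbf Z\}.$$

GIN compares this subspace with the null space of the cross-covariance (Xie et al., 2020), and TIN records its codimension (Dai et al., 2022).

The model may also make these questions easier to answer from data. Li et al. (2026) show that two conditional moments characterize independence within it. Anonymous (2027) turn this characterization into a linear operator with kernel $\Omega_{\mathbf Z;\mathbf X}$ and report substantial gains over HSIC-based procedures. Their guarantees concern a fixed distribution and give no rate. For general independence testing, the optimal rate is known and is attained by tuned HSIC (Albert et al., 2022). We therefore ask:

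*"By how much can the linear non-Gaussian model improve the rate of independent subspace inference, and can an efficient procedure obtain the improvement?"*

The answer changes when the sources outnumber the observed variables by one. With square mixing, a smooth observed density forces smooth sources, and dependence is confined to a thin set of frequencies. One additional source can act as a filter. It removes the oscillations of the individual sources and passes only their product. The observed density is then smooth, and its dependence encodes a hidden parity.

We make three contributions, all for smooth densities with an exponential envelope in fixed dimension.

1. We determine the optimal rate, up to logarithms, for every fixed number of sources. The lower bounds already hold for GIN testing with zero cross-covariance.
2. We construct an acyclic model with one latent confounder that encodes noisy XOR. It yields an unconditional bound for low-order statistics and a conditional bound for all polynomial-time procedures.
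3. We give TIN estimators with uniform error control that attain the rates up to logarithms. The estimator for square mixing runs in polynomial time.

## 2 PRELIMINARIES

**Notation.** Let $\mathbf O=(\mathbf X,\mathbf Z)\in\mathbb R^p\times\mathbb R^q$, with $p,q\ge1$ and $d=p+q$. We observe $n$ independent copies of $\mathbf O$. Fix $s>0$, $\alpha\in(0,1/4]$, and $L\ge L_0(d,s)$, where $L_0$ is sufficiently large. Positive constants $c,C$ depend only on $d,s,L,\alpha$ and may change between occurrences. The notation $\widetilde O$ hides a factor $C(\log n)^C$.

Write $\mathcal Ff(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$, $B_R=\{\xi:\|\xi\|\le R\}$, and $[R]=\{1,\dots,R\}$. The standard normal density is $\gamma$. Running time is counted in real arithmetic, with elementary functions and Gaussian and uniform draws.

**Definition 2.1 (Smooth classes).** The class $\mathcal P$ consists of the densities on $\mathbb R^d$ satisfying

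$$f(x)\le Le^{-\|x\|},\qquad \int\|\xi\|^{2s}|\mathcal Ff(\xi)|^2\,d\xi\le L. \tag{1}$$

Its subclass $\mathcal P_m$ consists of the laws of $\mathbf O=\mathbf{AE}$, where $\mathbf A$ is a matrix and $\mathbf E$ has at most $m$ independent, centered, non-Gaussian coordinates of finite positive variance.

Thus $\mathcal P_m$ is the model of Anonymous (2027), with (1) imposed on the observed density. Existence of a density requires $m\ge d$.

**Definition 2.2 (Dependence profile).** For $0\le k<p$, let $\mathcal W_k$ be the set of $p\times(p-k)$ matrices with orthonormal columns. For $W\in\mathcal W_k$, let $f_W$ be the density of $(W^\top\mathbf X,\mathbf Z)$ and $f_W^\times$ the product of its two block marginals. Set

$$h_W=f_W-f_W^\times,\qquad \Delta_k(f)=\inf_{W\in\mathcal W_k}\|h_W\|_1,\qquad \Delta_p(f)=0.$$

Let $\mathrm{TIN}(f)$ be the least $k$ such that $h_W=0$ for some $W\in\mathcal W_k$, or $p$ if there is no such $k$.

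In the linear model, $\mathrm{TIN}(f)=p-\dim\Omega_{\mathbf Z;\mathbf X}$.

**Definition 2.3 (Resolution).** An estimator $\widehat k\in\{0,\dots,p\}$ has resolution $\rho$ on a class $\mathcal C$ if

$$\Pr\nolimits_f\big(\widehat k\le\mathrm{TIN}(f)\ \text{ and }\ \Delta_{\widehat k}(f)\le\rho\big)\ge1-\alpha\qquad\text{for every }f\in\mathcal C.$$

The infimum of the achievable resolutions is $\rho_n(\mathcal C)$. Estimators may use the parameters of the class.

Since $\Delta_k$ is nonincreasing in $k$, rejecting when $\widehat k>r$ tests $\mathrm{TIN}\le r$ at level $\alpha$. Its power is at least $1-\alpha$ whenever $\Delta_r>\rho$. In the linear model with $r=\operatorname{rank}(\Sigma_{\mathbf{ZX}})<p$, this null hypothesis is exactly GIN.

## 3 CHARACTERIZING THE OPTIMAL RESOLUTION

In this section, we compare square mixing, mixing with additional sources, and the unrestricted class.

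**Theorem 3.1 (Optimal rates).** *For all sufficiently large $n$ and all $d<m\le n$,*

$$c\,n^{-2s/(4s+1)}\le\rho_n(\mathcal P_d)\le\widetilde O\big(n^{-2s/(4s+1)}\big), \tag{2}$$

$$c\,n^{-2s/(4s+2)}\le\rho_n(\mathcal P_m)\le\widetilde O\big((n/m)^{-2s/(4s+2)}\big), \tag{3}$$

$$c\,n^{-2s/(4s+d)}\le\rho_n(\mathcal P)\le\widetilde O\big(n^{-2s/(4s+d)}\big). \tag{4}$$

*The upper bounds in (2) and (4) are attained in time polynomial in $n$. The lower bounds in (2) and (3) hold for testing GIN when $\Sigma_{\mathbf{ZX}}=0$ is known. The lower bound in (3) uses only acyclic models with at most one latent confounder.*

Equation (4) is the classical nonparametric rate. We include its proof so that all three rates refer to the same loss and regularity conditions. The new statements are (2) and (3).

| Class | All procedures | Polynomial-time procedures |
|---|---|---|
| $d$ sources | $1$ | $1$ |
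| At most $m$ sources, for fixed $m>d$ | $2$ | $d$ (conditional when $d\ge3$) |
| No linear model | $d$ | $d$ |

Table 1: The value of $\kappa$ in the rate $n^{-2s/(4s+\kappa)}$. The conditional entry uses Theorem 5.3.

For example, take $s=1$ and $d=6$. Up to logarithms, resolution $\rho$ costs $\rho^{-2.5}$ observations with six sources, $\rho^{-3}$ with seven, and $\rho^{-5}$ without a model. When $d=2$, three sources already give the exponent of the unrestricted problem.

## 4 HIDING A PARITY BEHIND ONE CONFOUNDER

We now construct the distributions behind the lower bounds. Let $R$ be a large integer and let $R^{-s-1}\le\delta\le R^{-s}$. A quantity is *negligible* if its absolute value is at most $Ce^{-cR^2}$, uniformly in $\delta$ and in all signs below.

**Mixing matrix.** Put $v=(1,2,\dots,2^{d-1})^\top$ and $\bar v=2^d-1$. Let $\mathbf U$ be the orthogonal matrix with last row $u_d=v/\|v\|$ and other rows

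$$u_j\propto\big(v_1,\dots,v_j,\,-(v_1^2+\dots+v_j^2)/v_{j+1},\,0,\dots,0\big).$$

The densities constructed here are written in the coordinates $x=\mathbf U^\top\mathbf O$.

**Sources.** Let $\tau$ be the density proportional to $(\sin(\beta t/4)/t)^4$. Its Fourier transform is supported in $[-\beta,\beta]$. Fix $\beta$ so large that independent draws $t_0,\dots,t_d$ from $\tau$ satisfy $\max_{j\ge1}(|t_j|+v_j|t_0|)<1/2$ with probability at least $0.9$. Set $\omega=2^d(2^d\beta+1)$. Define probability densities

$$\nu_\ell(t)=\pi_\ell^{-1}\gamma(t)R\,\tau(Rt-\ell),\qquad \ell=0,\dots,R,$$

where $\pi_\ell$ is the normalizing constant. Fix a constant $a\in(0,1/2]$ such that $\bar\nu:=(a/R)\sum_{\ell=1}^R\nu_\ell\le\gamma/2$ for all large $R$.

For $\sigma\in\{\pm1\}^R$ and $0<\lambda\le1$, put

$$A_\sigma=\frac{a}{R\gamma}\sum_{\ell=1}^R\sigma_\ell\nu_\ell,\qquad 
\gamma_{\sigma,\lambda}(t)=\gamma(t)\{1+\lambda A_\sigma(t)\cos(\omega Rt)+c_0+c_1\sin t+c_2\cos t\}.$$

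The negligible corrections $c_0,c_1,c_2$ give mass one, mean zero and variance one. Appendix A verifies that these choices are possible. Write $\gamma^\circ$ for this density when every sign is positive and $\lambda=e^{-R^2}$.

Let $E_1,\dots,E_d$ be i.i.d. with density $\gamma_{\sigma,1}$. Independently, let $T$ have density proportional to $\nu_0(t)\{1+\delta\cos(\bar v\omega Rt)\}$. Our main construction is

$$\mathbf O=\mathbf U(\mathbf E+Tv). \tag{5}$$

The loadings of $(E_2,\dots,E_d,T)$ form an invertible lower triangular matrix. Hence (5) is an acyclic linear structural equation model whose only latent confounder is $E_1$.

**Example 4.1.** *For $d=2$, the model is $\sqrt5X=2E_1-E_2$ and $\sqrt5Z=E_1+2E_2+5T$. Averaging over $T$ almost erases the oscillation of each shared source and the oscillation at their difference frequency. The oscillation at their sum frequency survives with amplitude of order $\delta$. Its sign near $x=(\ell_1,\ell_2)/R$ is $\sigma_{\ell_1}\sigma_{\ell_2}$.*

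**Three families.** Let $K$ denote convolution with the law of $T_0v$, where $T_0\sim\nu_0$. Each family has an index set $\mathcal I$, probability densities $\mu_\ell$ for $\ell\in\mathcal I$, a function $\chi$, a constant $b$, and a reference density $g_0$.

| | Family I | Families II and III |
|---|---|---|
| $\mathcal I$ | $[R]$ | $[R]^d$ |
| $\mu_\ell$ | $\nu_\ell\otimes\gamma^{\otimes(d-1)}$ | $K(\nu_{\ell_1}\otimes\dots\otimes\nu_{\ell_d})$ |
| $\chi(x)$ | $\cos(\omega Rx_1)$ | $\cos(\omega R\sum_jx_j)$ |
| $b$ | $a$ | $(a/2)^d$ |
| $g_0$ | $\gamma^{\otimes d}$ | $K\gamma^{\otimes d}$ |

For $\theta\in\mathbb R^{\mathcal I}$, define

$$J\theta=\frac{b\,\chi}{|\mathcal I|}\sum_{\ell\in\mathcal I}\theta_\ell\mu_\ell.$$

Under $g_0$, the coordinates of $\mathbf O$ are independent. The null density $g$ is obtained by replacing each standard normal coordinate of $\mathbf O$ by one with density $\gamma^\circ$. The alternatives are as follows.

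- **Family I:** $\theta=\sigma$ and $f_\theta=\gamma_{\sigma,\delta}\otimes(\gamma^\circ)^{\otimes(d-1)}$.
- **Family II:** $\theta=\sigma^{\otimes d}$ and $f_\theta$ is given by (5).
- **Family III:** $\theta$ is any sign array and $f_\theta=g+\delta(J\theta-g\int J\theta)$.

**Proposition 4.2 (Hard instances).** *For large $R$ and every choice of signs, the following hold.*

*(a) We have $f_\theta=g+\delta J\theta+r_\theta$, where $\int r_\theta^2/g$ is negligible.*

*(b) The null belongs to $\mathcal P_d$ and has $\mathbf X\perp\!\!\!\perp\mathbf Z$. Families I, II and III lie in $\mathcal P_d$, $\mathcal P_{d+1}$ and $\mathcal P$, respectively. Families I and II have $\Sigma_{\mathbf{ZX}}=0$.*

*(c) Every alternative satisfies $\Delta_0(f_\theta)\ge c\delta$.*

*(d) Every source in (5) has $L^1$ distance at least $c$ from every Gaussian law.*

Family II spreads its signal over $R^d$ cells but is determined by only $R$ signs. An exhaustive search can use this short description. The next section gives evidence that an efficient procedure cannot.

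## 5 BOUNDING LOW-ORDER AND POLYNOMIAL-TIME PROCEDURES

**Definition 5.1 (Order of a statistic).** A statistic has order at most $D$ if it is a sum of functions, each of at most $D$ observations and each square-integrable under the null.

The functions are otherwise arbitrary. The HSIC U-statistic has order at most four for any bounded kernels chosen in advance. The two TIN statistics of Anonymous (2027) at candidate rank zero have order at most eight, for any number of fixed reference functions.

**Theorem 5.2 (Low-order statistics).** *Fix $\varepsilon>0$. For large $n$ and $1\le D\le n^{1/(2s+1)}$, there is an independent null $g\in\mathcal P_d$ with the following property. For every statistic $Q$ of order at most $D$, some $f\in\mathcal P_{d+1}$ with $\Sigma_{\mathbf{ZX}}=0$ satisfies*

$$\Delta_0(f)\ge c_\varepsilon\big(nD^{d/2-1}\big)^{-2s/(4s+d)},\qquad \mathbb E_fQ-\mathbb E_gQ\le\varepsilon\sqrt{\operatorname{Var}_gQ}.$$

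For $D=n^{o(1)}$, this is the model-free exponent. Higher conditional moments, additional locations and different fixed weights do not change it.

Theorem 5.2 concerns separation in mean. To cover whitening, bootstrap calibration, feature selection and other processing, we use reductions from two detection problems. In both, $\sigma$ is uniform on $\{\pm1\}^R$.

- **Noisy $d$-XOR.** Given $\sigma$, one observes $n$ independent pairs $(\ell,y)$, with $\ell$ uniform on $[R]^d$ and $y\in\{\pm1\}$. The task is to distinguish $\mathbb E[y\mid\ell]=0$ from $\mathbb E[y\mid\ell]=\delta\sigma_{\ell_1}\cdots\sigma_{\ell_d}$.
- **Tensor PCA.** The task is to distinguish $\mathbf G$ from $\lambda\sigma^{\otimes d}+\mathbf G$, where $\mathbf G$ has $R^d$ independent standard normal entries.

For $d\ge3$, the conjectured polynomial-time thresholds are $n\delta^2\approx R^{d/2}$ and $\lambda\approx R^{-d/4}$ (see Kunisky et al., 2019; Bresler & Harbuzova, 2026).

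**Theorem 5.3 (Reductions).** *Let $d\ge3$ and $\varepsilon>0$. Suppose that a polynomial-time estimator has resolution $n^{-2s/(4s+d)-\varepsilon}$ on $\mathcal P_{d+1}$ for all large $n$. Then, for some $\varepsilon'>0$, the following can be solved in time polynomial in $R$, with both error probabilities at most $\alpha+o(1)$:*

*(a) noisy $d$-XOR with $\delta=R^{-s}$ and $n=\lceil\delta^{-2}R^{d/2-\varepsilon'}\rceil$;*

*(b) tensor PCA with $\lambda=R^{-d/4-\varepsilon'}$, provided that $s\ge d/4$.*

The estimator for (4) applies to every linear model in $\mathcal P$. Under the XOR conjecture, its exponent is therefore optimal in polynomial time for every $m>d$, and also when the number of sources is unrestricted.

## 6 ATTAINING THE RATES

For a set of frequencies $\Xi\subset\mathbb R^{d-k}$, let $I(W,\Xi)=\int_\Xi|\mathcal Fh_W|^2$. The difficulty of estimating this quantity is governed by the volume of $\Xi$. We thus look for a short list of small sets, one of which captures the dependence.

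**Proposition 6.1 (Frequency scan).** *Let $\mathcal C\subset\mathcal P$, $8\le R\le n^2$ and $M\ge1$. For each $k<p$, suppose we are given a list of at most $n^C$ subsets of $B_{CR}\subset\mathbb R^{d-k}$, each a union of at most $M$ unit lattice cubes. Assume that for every $f\in\mathcal C$ and $W\in\mathcal W_k$, some listed set satisfies*

$$\int_{B_R\setminus\Xi}|\mathcal Fh_W|^2\le CR^{-2s}. \tag{6}$$

*Then Algorithm 1 runs in polynomial time and has resolution $\widetilde O(R^{-s}+M^{1/4}n^{-1/2})$ on $\mathcal C$.*

---
**Algorithm 1** TIN estimation by frequency scan

**Input:** The sample, the lists of sets, and an $n^{-C}$-net of each $\mathcal W_k$.
**Output:** An estimate $\widehat k$.

1. Split the sample into $\lceil C\log n\rceil$ blocks, each with $N\asymp n/\log n$ triples.
2. For each net point $W$, use triple $j$ to form $Y_j\sim f_W$ from its first observation and $Y'_j\sim f_W^\times$ from the other two. Put $\zeta_j(\xi)=e^{i\xi\cdot Y_j}-e^{i\xi\cdot Y_j'}$.
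3. Let $\widehat I(W,\Xi)$ be the median over blocks of $\frac1{N(N-1)}\sum_{j\ne j'}\operatorname{Re}\int_\Xi\zeta_j\overline{\zeta_{j'}}$.
4. Set $t_n=C\sqrt M(\log n)/n$. Return the least $k$ for which some net point has $\max_\Xi\widehat I(W,\Xi)\le3t_n$. Return $p$ if there is none.

---

**Proposition 6.2 (Thin frequency sets).** *For $\mathcal C=\mathcal P_d$, lists as in Proposition 6.1 can be constructed in polynomial time with $M\le CR(\log R)^{d-1}$.*

Covering the whole ball would require $M\asymp R^d$. This difference accounts for the improvement from (4) to (2). For (3), we instead search a finite cover of $\mathcal P_m$ and compute the dependence profile of the selected density.

## 7 CONCLUSION

For the smooth classes studied here, the linear non-Gaussian model reduces the effective dimension of independent subspace inference from $d$ to one under square mixing. With a fixed number of additional sources, the effective dimension is two. For polynomial-time procedures it returns to $d$, conditionally on noisy XOR when $d\ge3$.

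These are worst-case statements, and they are compatible with large gains at particular distributions. The shared sources in (5) are far from Gaussian in total variation, but they oscillate rapidly and converge weakly to a Gaussian. Our lower bounds do not cover classes that impose, for example, a fixed lower bound on the absolute excess kurtosis of every source. We also leave open the exact logarithmic factors and the optimal testing rate when the number of sources grows polynomially with $n$.

## REFERENCES

M. Albert, B. Laurent, A. Marrel, and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Annals of Statistics*, 50(2):858–879, 2022.

U. Amato, A. Antoniadis, A. Samarov, and A. B. Tsybakov. Noisy independent factor analysis model for density estimation and classification. arXiv:0906.2885, 2009.

J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

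Anonymous. The blessing of linear non-Gaussian models: Powerful independent subspace inference for latent-variable causal discovery. Submitted to *ICLR*, 2027.

A. Auddy and M. Yuan. Large-dimensional independent component analysis: Statistical optimality and computational tractability. *Annals of Statistics*, 53, 2025.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

H. Dai, P. Spirtes, and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*, 2022.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

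D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

Y. Li, X. Wang, B. Sun, Y. Xia, and K. Zhang. Independence test for linear non-Gaussian data and applications in causal discovery. *ICLR*, 2026.

A. Samarov and A. Tsybakov. Nonparametric independent component analysis. *Bernoulli*, 10(4):565–582, 2004.

S. Shimizu, P. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7:2003–2030, 2006.

A. Sokol, M. Maathuis, and B. Falkeborg. Quantifying identifiability in independent component analysis. *Electronic Journal of Statistics*, 8(1):1438–1459, 2014.

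F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

## APPENDIX OVERVIEW

- Appendix A verifies the construction.
- Appendix B proves the statistical and low-order lower bounds.
- Appendix C gives the reductions.
- Appendix D proves the upper bounds.
- Appendix E compares the results with earlier work.

## A PROOFS FOR THE HARD INSTANCES

**Lemma A.1 (Oscillation).** *Suppose that $\|F\|_1\le R^C$, that $\mathcal FF$ is supported in $[-2^d\beta R,2^d\beta R]$, and that $|z|\ge2^{-d}\omega R$. Let $G$ be a Gaussian density with fixed variance and arbitrary mean, or let $G(t)=t^j\gamma(t)$ with $j\le2$. Then $\int e^{izt}F(t)G(t)\,dt$ is negligible.*

*Proof.* The Fourier transform of $e^{izt}F(t)$ is bounded by $R^C$ and vanishes on $(-R,R)$. By Parseval's identity, the integral has absolute value at most $R^C\int_{|\xi|\ge R}|\mathcal FG|$. □

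*Proof of Proposition 4.2.* We first verify the choices in Section 4. Since $\gamma$ is Lipschitz and $\tau$ has a finite first absolute moment,

$$\pi_\ell=\gamma(\ell/R)+O(1/R)\ge1/5,\qquad\|\nu_\ell-R\tau(R\,\cdot-\ell)\|_1=O(1/R). \tag{7}$$

The sum $\sum_{\ell\in\mathbb Z}\tau(t-\ell)$ is bounded, so $a$ exists. Consequently $|A_\sigma|\le1/2$ and $\|A_\sigma\|_1\le C$, and $\mathcal FA_\sigma$ is supported in $[-\beta R,\beta R]$.

By Lemma A.1, the moments of orders $0,1,2$ of $\gamma A_\sigma\cos(\omega R\,\cdot)$ are negligible. The corresponding moment vectors of $\gamma$, $\gamma\sin$ and $\gamma\cos$ are $(1,0,1)$, $(0,e^{-1/2},0)$ and $(e^{-1/2},0,0)$. They are linearly independent. Hence $c_0,c_1,c_2$ exist and are negligible, and $\gamma_{\sigma,\lambda}$ is positive. The normalizing constant of $T$ also differs negligibly from one.

It follows that $g/g_0-1$ is uniformly negligible. The inequality $\bar\nu\le\gamma/2$ gives, in all three families,

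$$\frac b{|\mathcal I|}\sum_\ell\mu_\ell\le g_0/2\le g. \tag{8}$$

**Integrals along lines.** Let $u$ be $u_1=(2,-1,0,\dots,0)/\sqrt5$ or $u_d$. Both its first coordinate and the sum of its coordinates are at least $2^{-d}$. Thus $\chi$ oscillates at frequency at least $2^{-d}\omega R$ along each line $y+tu$, with $y\perp u$.

On this line, the product density defining $\mu_\ell$, before applying $K$, equals $\gamma^{\otimes(d-1)}(y)\gamma(t)F_y(t)$. Here $F_y$ is a product of rescaled translates of $\tau$ and satisfies Lemma A.1. Applying $K$ only averages translates, which changes the phase of $\chi$. We conclude that

$$y\mapsto\int(\chi\mu_\ell)(y+tu)\,dt\quad\text{has negligible }L^1(u^\perp)\text{ norm}. \tag{9}$$

In particular, $\int\chi\mu_\ell$ and $\int J\theta$ are negligible. Doubling the frequency shows that $\int\chi^2\mu_\ell-1/2$ is negligible. Together with (8), this also shows that Family III consists of probability densities.

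**Part (a).** In Families I and III, the definitions show that $r_\theta/g$ is uniformly negligible. In Family II, up to a factor uniformly within a negligible distance of one, $f_\theta(x)$ equals

$$\int\nu_0(t)\{1+\delta\cos(\bar v\omega Rt)\}\prod_{j=1}^d\gamma(x_j-tv_j)\big\{1+A_\sigma(x_j-tv_j)\cos(\omega R(x_j-tv_j))\big\}\,dt. \tag{10}$$

Expand the cosines into exponentials. The terms are indexed by $\epsilon_0\in\{-1,0,1\}$ and $\epsilon\in\{-1,0,1\}^d$. The exponential in a term is

$$\exp\big(i\omega R[\epsilon\cdot x+(\epsilon_0\bar v-\epsilon\cdot v)t]\big).$$

Each $v_j$ exceeds the sum of its predecessors, so $\epsilon\cdot v=0$ only for $\epsilon=0$. Also, $\epsilon\cdot v=\pm\bar v$ only for $\epsilon=\pm(1,\dots,1)$. Exactly three terms therefore have $\epsilon_0\bar v=\epsilon\cdot v$. Their sum is

$$K\gamma^{\otimes d}+\delta2^{-d}\chi\,K\big[(\gamma A_\sigma)^{\otimes d}\big]=g_0+\delta J\theta.$$

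For the other terms, write $\gamma^{\otimes d}(x-tv)\gamma(t)=\Gamma(x)G_x(t)$. Here $\Gamma$ is the density of $\mathcal N(0,\mathbf I+vv^\top)$, and $G_x$ is a Gaussian density of variance $1/(1+\|v\|^2)$. Apply Lemma A.1 with

$$F(t)=\pi_0^{-1}R\tau(Rt)\prod_{j:\epsilon_j\ne0}A_\sigma(x_j-tv_j).$$

This function has $L^1$ norm at most five and Fourier support within $\beta R(1+\bar v)=2^d\beta R$ of zero. The frequency of the exponential in $t$ is a nonzero integer multiple of $\omega R$. Each remaining term is thus bounded by a negligible multiple of $\Gamma(x)$, so $\|r_\theta\|_1$ is negligible.

Equation (10) also gives $f_\theta\le Cg$. With (8), this yields $|r_\theta|\le Cg$ and $\int r_\theta^2/g\le C\|r_\theta\|_1$.

**Part (b).** In every family, $f_\theta\le Cg_0$ and $g\le Cg_0$. The factorization above gives $K\gamma^{\otimes d}\le C\Gamma$. This proves the envelope in (1).

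For smoothness, let $f$ be $f_\theta$ or $g$. It is built from Gaussian densities multiplied by functions whose Fourier transforms are measures of mass at most $R^C$ supported in $B_{CR}$. The remaining operations are rotation, convolution with a probability law, multiplication by $\chi$, and finite sums. Hence $|\mathcal Ff(\xi)|\le R^Ce^{-\|\xi\|^2/8}$ outside $B_{C'R}$ for a sufficiently large $C'$.

Moreover, $|\mathcal Fg_0(\xi)|\le e^{-\|\xi\|^2/2}$. Part (a) and (8) give $\|f-g_0\|_2\le CR^{-s}$. Therefore

$$\int\|\xi\|^{2s}|\mathcal Ff|^2\le C+CR^{2s}\|f-g_0\|_2^2\le C.$$

These constants depend only on $d,s$ and determine $L_0$.

The density $\gamma_{\sigma,\lambda}$ is standardized. It differs from $\gamma$, because the nonzero function $A_\sigma\cos(\omega R\,\cdot)$ vanishes at infinity and cannot cancel a periodic correction. It is therefore non-Gaussian. The densities of $T$ and $T_0$ are even and have zeros, so both variables are centered and non-Gaussian. Dividing characteristic functions shows that a standard normal plus an independent $\|v\|T_0$ is non-Gaussian as well. This proves class membership. In Families I and II, the covariance of $\mathbf O$ is $\mathbf I$ plus a multiple of the last coordinate projection, so $\Sigma_{\mathbf{ZX}}=0$.

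**Part (c).** Integrating along $u_1$ removes $X_1$, and integrating along $u_d$ removes $Z_q$. By (9) and part (a), both block marginals of $f_\theta$ are negligibly far in $L^1$ from those of $g$. Since $g$ is the product of its block marginals, $\Delta_0(f_\theta)$ differs negligibly from $\delta\|J\theta\|_1$.

Let $S_\ell$ be the set where $|Rx_j-\ell_j|<1/2$ for every $j$. In Family I, impose only $|Rx_1-\ell|<1/2$. These sets are disjoint. By (7) and the choice of $\beta$, $\mu_\ell(S_\ell)\ge0.9-o(1)$. Integrating $J\theta$ against $\chi\sum_\ell\theta_\ell\mathbf 1_{S_\ell}$, which is bounded by one, gives

$$\|J\theta\|_1\ge\frac b{|\mathcal I|}\sum_\ell\Big(\int\chi^2\mu_\ell-2\mu_\ell(S_\ell^c)\Big)\ge b/4. \tag{11}$$

The claim follows because $\delta\ge R^{-s-1}$.

**Part (d).** By (7), the density of $RT$ converges in $L^1$ to $\tau$. Gaussian densities form an $L^1$-closed, scale-invariant set that does not contain $\tau$. This proves the claim for $T$.

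Equation (11) for Family I gives $\|\gamma_{\sigma,1}-\gamma\|_1\ge a/4-o(1)$. Lemma A.1, applied to characteristic functions, shows that $\gamma_{\sigma,1}\to\gamma$ weakly along any sequence of signs. Suppose that Gaussian densities $G_R$ satisfied $\|G_R-\gamma_{\sigma,1}\|_1\to0$ along a subsequence. Then $G_R\to\gamma$ weakly, and hence in $L^1$, a contradiction. □

## B PROOFS OF THE LOWER BOUNDS

Draw the underlying signs uniformly. Let $\mathbb P_1=\mathbb E_\theta f_\theta^{\otimes n}$ and $\mathbb P_0=g^{\otimes n}$. Define

$$\Lambda_\theta=f_\theta/g-1,\qquad V_D=\sum_{j=1}^D\binom nj\big\|\mathbb E_\theta\Lambda_\theta^{\otimes j}\big\|^2_{L^2(g^{\otimes j})}.$$

The likelihood ratio is $\sum_{S\subset[n]}\mathbb E_\theta\prod_{j\in S}\Lambda_\theta(\mathbf O^{(j)})$. The term indexed by $S$ is orthogonal to every function that omits an observation in $S$. Consequently,

$$\chi^2(\mathbb P_1\Vert\mathbb P_0)=V_n,\qquad|\mathbb E_1Q-\mathbb E_0Q|\le\sqrt{V_D\operatorname{Var}_0Q} \tag{12}$$

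for every $Q$ of order at most $D$.

**Lemma B.1.** *For every $\varepsilon>0$, there is $c_\varepsilon>0$ such that the following hold for large $R$.*

*(a) If $n\delta^2\le c_\varepsilon R^{\kappa/2}$, then $V_n\le\varepsilon^2$. Here $\kappa=1,2,d$ in Families I, II, III, respectively.*

*(b) In Family II, if $D\le R$ and $n\delta^2\le c_\varepsilon R^{d/2}D^{1-d/2}$, then $V_D\le\varepsilon^2$.*

*Proof.* Give $\mathbb R^{\mathcal I}$ the inner product $\langle\theta,\theta'\rangle=|\mathcal I|^{-1}\sum_\ell\theta_\ell\theta'_\ell$. For every real array, Cauchy–Schwarz and (8) give

$$\int\frac{(J\theta)^2}g\le\int\frac b{|\mathcal I|}\sum_\ell\theta_\ell^2\mu_\ell\le\langle\theta,\theta\rangle.$$

Thus $\mathcal J\theta=J\theta/g-\int J\theta$ defines a linear contraction into $L^2(g)$. Its tensor powers are contractions too.

By Proposition 4.2(a) and (9), $\|\Lambda_\theta-\delta\mathcal J\theta\|\le\eta$ for a negligible $\eta\le\delta$. In Family III we may take $\eta=0$. Telescoping gives

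$$\|\Lambda_\theta^{\otimes j}-(\delta\mathcal J\theta)^{\otimes j}\|\le j\eta(2\delta)^{j-1}\le(\eta/\delta)(4\delta)^j.$$

Put $z=n\delta^2$, and let $\theta'$ be an independent copy of $\theta$. Since $\|\mathbb E\theta^{\otimes j}\|^2=\mathbb E\langle\theta,\theta'\rangle^j$,

$$V_D\le2\sum_{j=1}^D\frac{z^j}{j!}\mathbb E\langle\theta,\theta'\rangle^j+\frac{2\eta^2}{\delta^2}\sum_{j=1}^D\frac{(16z)^j}{j!}. \tag{13}$$

Take $c_\varepsilon\le1$. In case (a), the last sum is at most $e^{16R}$ for Families I and II. In case (b), it is at most $e^{CR\log R}$. The second term of (13) therefore tends to zero in every case.

An average $\bar\sigma$ of $N$ independent signs satisfies $\mathbb E|\bar\sigma|^t\le(t/N)^{t/2}$ for $t\ge1$, by Khintchine's inequality. We also use $j!\ge(j/e)^j$. In Families I and III, the $j$th summand of the first sum is then at most $(ez/\sqrt{|\mathcal I|})^j$.

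In Family II, $\langle\theta,\theta'\rangle$ has the law of $\bar\sigma^d$ with $N=R$. Applying the moment bound with $t=dj$, and also with $t=2j$ since $|\bar\sigma|^d\le\bar\sigma^2$, bounds the $j$th summand by

$$\min\Big\{\big(e\,d^{d/2}zD^{d/2-1}R^{-d/2}\big)^j,\ (2ez/R)^j\Big\}.$$

The relevant geometric series is arbitrarily small when $c_\varepsilon$ is small. □

*Proof of the lower bounds in Theorem 3.1.* Take $\delta=R^{-s}$ and $R=\lceil Cn^{2/(4s+\kappa)}\rceil$, with $C$ large. Lemma B.1(a) and (12) show that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/4$.

Suppose that an estimator has resolution below the bound $c\delta$ in Proposition 4.2(c). The event $\{\widehat k>0\}$ then has probability at most $\alpha$ under $\mathbb P_0$ and at least $1-\alpha$ under $\mathbb P_1$. This forces total variation distance at least $1/2$, a contradiction. The additional assertions follow from Proposition 4.2(b) and the triangular form of (5). □

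*Proof of Theorem 5.2.* Use Family II with $\delta=R^{-s}$ and $R=\lceil C_\varepsilon(nD^{d/2-1})^{2/(4s+d)}\rceil$, where $C_\varepsilon\ge1$ is large. Since $n\ge D^{2s+1}$, we have $R\ge D$. Lemma B.1(b) and (12) bound the average of $\mathbb E_{f_\theta}Q-\mathbb E_gQ$ by $\varepsilon\sqrt{\operatorname{Var}_gQ}$. Some $\theta$ satisfies the same bound, and Proposition 4.2(c) gives its separation. □

## C PROOFS OF THE REDUCTIONS

*Proof of Theorem 5.3.* Use the notation of Family II. Convert one XOR pair $(\ell,y)$ into one observation as follows. With probability $a^d$, draw $x$ from the density proportional to $\mu_\ell(1+2^{-d}y\chi)$. Otherwise, draw $x$ from

$$\frac{K(\gamma^{\otimes d}-\bar\nu^{\otimes d})}{1-a^d}.$$

Output $\mathbf Ux$. The conversion does not use $\sigma$. Since $\nu_\ell\le CR\gamma$, rejection sampling from Gaussians implements it in polynomial time with negligible failure probability.

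By (9), the first normalizing constant differs negligibly from one. Up to negligible $L^1$ error, the density of $x$ is therefore

$$g_0+\frac{b\,\chi}{R^d}\sum_\ell\mathbb E[y\mid\ell]\,\mu_\ell.$$

This equals $g_0$ under the XOR null and $g_0+\delta J\sigma^{\otimes d}$ under the alternative. By Proposition 4.2(a), any polynomial number of converted pairs is within $o(1)$ in total variation of a sample from $g$ or $f_{\sigma^{\otimes d}}$, respectively. An estimator with resolution $o(\delta)$ thus solves XOR by reporting whether $\widehat k>0$.

For (a), the assumed resolution at the stated sample size is at most $R^{-s-\varepsilon(2s+d/2)+O(\varepsilon')}$. This is $o(\delta)$ when $\varepsilon'$ is small.

For (b), set $n=\lceil R^{2s+d/2}\rceil$. The condition $s\ge d/4$ gives $n\ge R^d$. Put $N=\lceil nR^{-d}\log^2R\rceil$. From each tensor entry $Y\sim\mathcal N(\mu,1)$, form

$$Y/\sqrt N+G_j-\overline G,\qquad j=1,\dots,N,$$

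using fresh standard normal variables $G_j$ with average $\overline G$. These values are independent with law $\mathcal N(\mu/\sqrt N,1)$.

Draw $n$ uniform indices, and label each with the sign of an unused value from its entry. The binomial tail bound shows that some index occurs more than $N$ times with probability at most $R^d(e/\log^2R)^{\log^2R}=o(1)$. Up to this error, we obtain an XOR instance with

$$\delta\asymp\lambda/\sqrt N\asymp R^{-s-\varepsilon'}/\log R.$$

For $\varepsilon'<\min\{1,\varepsilon(2s+d/2)\}$, this bias lies in $[R^{-s-1},R^{-s}]$ and the assumed resolution is $o(\delta)$. □

## D PROOFS OF THE UPPER BOUNDS

For $f\in\mathcal P$, all the densities $f_W$ and $f_W^\times$ are bounded by $Ce^{-c\|x\|}$. Every projection of $\mathbf O$ onto a unit vector also has such a density. The covariance matrices of $f$, $f_W$ and $f_W^\times$ therefore have eigenvalues in $[c,C]$.

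**Lemma D.1.** *Let $f,f'\in\mathcal P$, and let $h$ be $f-f'$ or $h_W$. For $R\ge8$,*

$$\|h\|_1\le C(\log R)^{d/2}\big(\|\mathcal Fh\|_{L^2(B_R)}+R^{-s}\big).$$

*Proof.* Choose a smooth function $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Let $\Pi_R$ be the Fourier multiplier $\psi(\|\xi\|/R)$ in the relevant dimension. It is convolution with a rescaled Schwartz kernel, so its norm on $L^1$ is bounded. The kernel has absolute mass $O(R^{-s})$ outside the unit ball.

The functions $f,h,\Pi_Rf,\Pi_Rh$ thus have absolute mass $O(R^{-s})$ outside a ball of radius $C\log R$. Cauchy–Schwarz on this ball, Plancherel's identity and (1) give, for $R\ge2$,

$$\|\Pi_Rh\|_1\le C(\log R)^{d/2}\|\mathcal Fh\|_{L^2(B_R)}+CR^{-s},\qquad\|f-\Pi_Rf\|_1\le C(\log R)^{d/2}R^{-s}.$$

Marginalization commutes with $\Pi_R$ and contracts $L^1$. Hence the second bound holds for $f_W$ and its block marginals.

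Apply it to both marginals at scale $R/4$. Their product is then within $C(\log R)^{d/2}R^{-s}$ of a function with Fourier support in $B_{R/2}$, which $\Pi_R$ fixes. The second bound therefore holds for $f_W^\times$, and so for $h$. Adding the two bounds proves the lemma. □

*Proof of Proposition 6.1.* Regard $L^2(\Xi;\mathbb C)$ as a real Hilbert space. We have $\mathbb E\zeta_j=\mathcal Fh_W$ and $\|\zeta_j\|^2\le4M$. Boundedness of the densities and Plancherel's identity give $\mathbb E\langle\zeta_j,u\rangle^2\le C\|u\|^2$ for every $u$. In particular,

$$\mathbb E\langle\zeta_1,\mathcal Fh_W\rangle^2\le CI,\qquad\mathbb E\langle\zeta_1,\zeta_2\rangle^2\le CM.$$

Each block U-statistic thus has mean $I=I(W,\Xi)$ and variance at most $C(I/N+M/N^2)$. By Chebyshev's inequality, its error is at most $I/2+C\sqrt M/N$ with probability at least $3/4$.

There are polynomially many choices of $(k,W,\Xi)$. Hoeffding's inequality for the medians and a union bound show that, with probability at least $1-\alpha$,

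$$|\widehat I-I|\le I/2+t_n\qquad\text{for all these choices}. \tag{14}$$

Bounded first moments give $|\mathcal Fh_W(\xi)-\mathcal Fh_{W'}(\xi)|\le C\|\xi\|\|W-W'\|$. If $h_W=0$, a sufficiently fine net of polynomial size therefore contains $W'$ with $I(W',\Xi)\le1/n\le t_n$ for every $\Xi$. On (14), this point is accepted, so $\widehat k\le\mathrm{TIN}(f)$.

Conversely, an accepted $W$ has $I(W,\Xi)\le8t_n$ for every listed set. Equation (6) and Lemma D.1 give $\|h_W\|_1=\widetilde O(\sqrt{t_n}+R^{-s})$. If no point is accepted, then $\Delta_{\widehat k}=\Delta_p=0$. Finally, the required integrals over cubes are elementary, so the running time is polynomial. □

*Proof of Proposition 6.2.* Normalize the sources to unit variance, and denote their characteristic functions by $\phi_j$. Since $\mathbf{AA}^\top=\operatorname{Cov}(\mathbf O)$, the square matrix $\mathbf A$ has singular values in $[c,C]$. Changing variables in (1), and using $\|f\|_2\le C$, gives

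$$\int\max(1,\|t\|)^{2s}\prod_j|\phi_j(t_j)|^2\,dt\le C.$$

Each $|\phi_j|$ is at least $1/2$ on $[-1,1]$. Restricting all other coordinates to this interval yields

$$\int\max(1,|t|)^{2s}|\phi_j(t)|^2\,dt\le C\qquad\text{for every }j. \tag{15}$$

Let $\Psi$ be $\mathcal Ff_W$ or $\mathcal Ff_W^\times$. It is a product of at most $2d$ factors of the form $\phi_j(b\cdot\xi)$. The matrices $bb^\top$ sum to the corresponding covariance matrix. By the Cauchy–Binet formula, some $d-k$ of these vectors form a matrix $\mathbf B$ with $\|\mathbf B\|\le C$ and $|\det\mathbf B|\ge c$.

Write $b_1,\dots,b_{d-k}$ for its columns, and define the hyperbolic cross

$$H(\mathbf B,R)=\Big\{\xi:\prod_j\max(1,|b_j\cdot\xi|)\le R\Big\}.$$

Bound the unselected factors of $\Psi$ by one. A change of variables and (15) give

$$\int_{H(\mathbf B,R)^c}|\Psi|^2\le R^{-2s}\int\prod_j\max(1,|b_j\cdot\xi|)^{2s}|\Psi(\xi)|^2\,d\xi\le CR^{-2s}.$$

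Hence a union of two crosses satisfies (6). Each cross lies in $B_{CR}$ and has volume at most $CR(\log R)^{d-1}$.

Round $\mathbf B$ to a matrix $\mathbf B'$ on a sufficiently fine grid of mesh $c/R$. Then $|\det\mathbf B'|\ge c$ and $H(\mathbf B,R)\subset H(\mathbf B',2^dR)$. For every pair of bounded grid matrices satisfying this determinant bound, list the union of the unit lattice cubes that meet either enlarged cross. These cubes lie in the corresponding crosses with parameter $CR$, so the volume bound is preserved. The list has at most $R^C$ members and can be enumerated in polynomial time. □

*Proof of the upper bounds in Theorem 3.1.* For (2), combine Propositions 6.1 and 6.2 with $R=n^{2/(4s+1)}$. For (4), list one set covering $B_R$, with $M\le CR^d$ and $R=n^{2/(4s+d)}$.

For (3), put $R=8(n/m)^{1/(2s+1)}$. Write $\mathbf O=\sum_ja_jE_j$ with unit vectors $a_j$, absorbing the scales into the sources. Since $\mathbb E[\mathbf O\mid E_j]=a_jE_j$, Jensen's inequality gives

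$$\mathbb Ee^{|E_j|/2}\le\mathbb Ee^{\|\mathbf O\|/2}\le C.$$

The source characteristic functions therefore satisfy $|\phi_j^{(r)}|\le C2^rr!$ for every $r\ge0$.

Cover $[-R,R]$ by $O(R)$ intervals of half-length $1/4$. On each, the $r$th Taylor term of $\phi_j$ is bounded by $C2^{-r}$. For any fixed $C_1$, truncating and rounding these expansions specifies $\phi_j$ to uniform accuracy $n^{-C_1}$ using $O(R\log^2n)$ bits. Another $O(\log n)$ bits specify $a_j$ to the same accuracy.

Two models with the same description have characteristic functions differing by at most $CmRn^{-C_1}$ on $B_R$. For large $C_1$, Lemma D.1 bounds their $L^1$ distance by $\widetilde O(R^{-s})$. Choosing one model for each description gives a cover $f_1,\dots,f_N$ of $\mathcal P_m$ at this radius, with $\log N\le CmR\log^2n$.

We use Yatracos' minimum-distance estimate (Devroye & Lugosi, 2001, Chapter 6). For any finite list of densities, it selects a member $\widehat f$ satisfying

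$$\|\widehat f-f\|_1\le3\min_j\|f_j-f\|_1+4\max_{j,j'}\big|(\mathbb P_n-\mathbb P_f)\{f_j>f_{j'}\}\big|,$$

where $\mathbb P_n$ is the empirical measure. By Hoeffding's inequality, with probability at least $1-\alpha$ this error is at most a known number

$$\eta_n=\widetilde O\big(R^{-s}+\sqrt{mR/n}\big)=\widetilde O\big((n/m)^{-s/(2s+1)}\big).$$

Marginalization contracts $L^1$, so $|\Delta_k(\widehat f)-\Delta_k(f)|\le3\eta_n$ for every $k$ on this event. Let $\widehat k$ be the least $k$ with $\Delta_k(\widehat f)\le3\eta_n$. Then $\widehat k\le\mathrm{TIN}(f)$ and $\Delta_{\widehat k}(f)\le6\eta_n$. □

## E RELATED WORK

**Model-specific independence tests.** Li et al. (2026) and Anonymous (2027) use the linear non-Gaussian model to reduce independence to low-order conditional moments. The latter prove pointwise validity and consistency, and explicitly do not claim uniform superiority over tuned kernel tests. Our results quantify the uniform improvement available on the classes of Definition 2.1.

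**Minimax independence testing.** The exponent in (4) goes back to Ingster's work. Albert et al. (2022) establish it in $L^2$ over Sobolev balls and show that HSIC attains it. Families I and III, and the second-moment argument, follow Ingster's method of random sign perturbations (see Ingster & Suslina, 2003). The new ingredient is Family II, which realizes a perturbation on $R^d$ cells using only $d+1$ independent scalar sources. Its use of powers of two to prevent frequency cancellations is borrowed from Riesz products.

**Statistical limits of ICA.** Samarov & Tsybakov (2004) obtain a univariate rate for density estimation under square mixing. This is the closest precedent for (2), which concerns the faster rate of testing. Amato et al. (2009) study density estimation for independent factors in Gaussian noise. Sokol et al. (2014) quantify the loss of identifiability near Gaussian sources, and Anderson et al. (2014) prove sample lower bounds for recovering many components in low dimension. Our upper bounds combine standard tools: hyperbolic crosses (Dũng et al., 2018), quadratic U-statistics, and minimum-distance selection.

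**Computational limits.** Auddy & Yuan (2025) study a statistical–computational gap in ICA as the dimension grows. Here the dimension and the number of sources are fixed, and the growing quantity is the number of cells that the sample can resolve. Theorem 5.2 uses the low-degree likelihood method (Kunisky et al., 2019), in the form that counts observations per term (Brennan et al., 2021). The splitting of Gaussian entries in Appendix C is Gaussian cloning (Brennan et al., 2018). Bresler & Harbuzova (2026) develop reductions among noisy XOR problems and tensor PCA.
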